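# On the Size and Sparsity of Linear Programs for Probabilistic Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Niepert's validation algorithm for conditional independence (CI) statements solves linear programs whose 0-1 matrix **A** has one column for each relevant elementary CI statement. We show how far this matrix can be improved. For every set of antecedents, a linear program that is feasible for the same right-hand sides needs at least 2/3 as many inequalities as **A** has columns, however many auxiliary variables it uses. We characterize the antecedents for which no inequality can be saved. For the full matrix over $n$ variables, the best possible fraction lies between $2/3$ and $5/6+o(1)$. The cone of structural imsets and the Shannon cone both have extension complexity $\Theta(n^2 2^n)$. For $n\ge 11$, we also find the exact minimum number of non-zero entries in a non-negative matrix with the same row space as the full matrix. It is $\Theta(n^{3/2}2^{3n/2})$, whereas the full matrix has $\Theta(n^2 3^n)$.

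## 1 Introduction

Independence assumptions obtained from experts or from data have logical consequences, and checking their consistency requires an inference algorithm. The implication problem for CI statements is undecidable in general (Li [2], Kühne and Yashfe [3]), and it is co-NEXPTIME-hard for binary variables (Makowski [4]). Practical methods therefore settle for sufficient conditions. Niepert [1] and Bouckaert et al. [5] obtain such conditions from linear programs related to structural imsets (Studený [6]). These programs have up to $\binom n2 2^{n-2}$ columns, although they live in a space of dimension less than $2^n$. Niepert discards the columns that a falsification algorithm rules out and uses the Möbius inversion to make all entries 0 or 1. He describes the resulting matrix as *minimal* and *sparse*.

No column of this matrix is a non-negative combination of the others (Kashimura et al. [7]). This leaves open whether a different linear program could do the same work with far fewer inequalities, since auxiliary variables sometimes give exponential savings (Fiorini et al. [8]). To our knowledge, the lower bounds previously available for such programs were only of the order of the dimension. It is also natural to ask whether the Möbius inversion is the sparsest change of coordinates that removes negative entries.

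We address both questions. In Section 3 we prove that, for every set of antecedents, at most one third of the inequalities can be saved. The bound concerns programs that serve all instances formed from the relevant statements, and it holds even if soundness is required only for binary variables. We give a polynomial-time test for whether any saving is possible, and a construction that asymptotically saves one sixth for the full matrix. In Section 4 we construct, for $n\ge11$, a sparsest non-negative matrix with the row space of the full matrix. The optimality proof also determines how many elementary dependences a single one forces.

## 2 Preliminaries

Let $S$ be a set of $n\ge2$ random variables with finite domains. A probability measure is *binary* if every domain is $\{0,1\}$. Juxtaposition denotes union, $[X,Y]=\{U\mid X\subseteq U\subseteq Y\}$, and logarithms have base 2.

A CI statement $I(A,B|C)$ has pairwise disjoint arguments and is identified with $I(B,A|C)$. The statement $I(a,b|K)$ with $a,b\in S$ is *elementary*, and $ab$ is its *pair*. The set $\mathcal B(S)$ of elementary statements has $\binom n2 2^{n-2}$ members.

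**Definition 2.1** (Niepert [1])**.** The *semi-lattice* of $c=I(A,B|C)$ is $\mathcal L(c)=[C,S]\setminus([A,S]\cup[B,S])$, and $\mathbf v_c$ is its indicator vector. For a set $\mathcal C$ of CI statements, put $\mathcal L(\mathcal C)=\bigcup_{c\in\mathcal C}\mathcal L(c)$. The *relevant* statements are
$$\mathcal R(\mathcal C)=\{e\in\mathcal B(S)\mid \mathcal L(e)\subseteq\mathcal L(\mathcal C)\}.$$
The matrix $\mathbf A$ of $\mathcal C$ has the columns $\mathbf v_e$, $e\in\mathcal R(\mathcal C)$, with zero rows omitted.

In particular, $\mathcal L(I(a,b|K))=[K,S\setminus ab]$. The algorithm of [1] validates $\mathcal C\models c$ when $\mathbf{Ax}=\sum_{c'\in\mathcal C}\mathbf v_{c'}-\mathbf v_c$ has a solution $\mathbf x\ge0$. We call $\mathbf A$ the *full matrix* if $\mathcal R(\mathcal C)=\mathcal B(S)$. This happens, for example, when $\mathcal C$ consists of all statements $I(a,b|\emptyset)$.

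**Definition 2.2.** For $f:2^S\to\mathbb R$ and $c=I(A,B|C)$, let
$$\langle f,c\rangle=f(ABC)+f(C)-f(AC)-f(BC).$$
The function $f$ is *supermodular* if $\langle f,c\rangle\ge0$ for all $c$, and *submodular* if $-f$ is supermodular. It is *modular* if it is both, that is, if it has the form $f(U)=\gamma+\sum_{a\in U}\gamma_a$.

We will use three standard facts (see [1, 6]).

- Supermodularity need only be checked on elementary statements.
- If $\Delta f$ is defined by $f(X)=\sum_{U\supseteq X}\Delta f(U)$, then $\langle f,c\rangle=\sum_{U\in\mathcal L(c)}\Delta f(U)$. Thus $\langle f,c\rangle$ is linear in $\mathbf v_c$.
- If $H_P$ is the entropy function of a measure $P$, then $-\langle H_P,c\rangle\ge0$, with equality if and only if $P$ satisfies $c$.

## 3 On the Minimality of the Constraint Matrix

The answer to a single instance can always be built into a trivial program. We therefore consider programs which, like $\mathbf A$, keep their matrix fixed and receive the instance through the right-hand side. After introducing slack variables, such a program reads
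$$\mathbf{Mx}+\mathbf{Ny}=\mathbf b,\qquad \mathbf x\ge0. \tag{1}$$
Its *size* is the number of coordinates of $\mathbf x$, that is, the number of inequalities. Equations and free variables $\mathbf y$ cost nothing, and all coefficients may be real.

**Definition 3.1.** Let $\mathcal R\subseteq\mathcal B(S)$. The *extension complexity* $\operatorname{xc}(\mathcal R)$ is the least size of a program (1) for which there is a linear map $\mathbf T$ with the following property: the program is feasible for $\mathbf b=\mathbf{Tv}$ exactly when $\mathbf v$ is a non-negative combination of the vectors $\mathbf v_e$, $e\in\mathcal R$.

This is the usual extension complexity of the cone generated by these vectors, and $\operatorname{xc}(\mathcal R)\le|\mathcal R|$. For $\mathcal R=\mathcal B(S)$, the cone is linearly isomorphic to the cone of structural imsets. Our lower bounds apply to a wider class of programs, which may encode the statements in any way.

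**Definition 3.2.** A *validator* for $\mathcal R$ is a program (1) together with one feasible right-hand side $\mathbf w_e$ for each $e\in\mathcal R$. For $\mathcal D\subseteq\mathcal R$, $c\in\mathcal R$ and a positive integer $k$, it *accepts $(\mathcal D,c)$ with multiplier $k$* if (1) is feasible for
$$\mathbf b=k\sum_{e\in\mathcal D}\mathbf w_e-\mathbf w_c .$$
It is *sound* if, whenever it accepts $(\mathcal D,c)$ with some multiplier, every binary measure satisfying $\mathcal D$ satisfies $c$. It is *weakly sound* if this holds for the multiplier $k=1$.

For $|\mathcal R|\ge2$, feasibility of $\mathbf w_e$ says only that the trivial instances $(\{e,c\},c)$ are accepted with $k=1$. Multipliers occur in Studený's notion of implication [5, 6], whereas the test in [1] has $k=1$. By the facts in Section 2, every program as in Definition 3.1 is a sound validator with $\mathbf w_e=\mathbf{Tv}_e$.

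### 3.1 Lower Bound

We will attach a random counter-model to each statement, and show that a single inequality can exclude only a few of these counter-models.

**Definition 3.3.** Fix a linear order on $S$. Let $e=I(a,b|K)$ with $a<b$, and let $J\subseteq S\setminus ab$. The binary measure $P_{e,J}$ is defined as follows. The variables outside $b\cup(J\setminus K)$ are independent fair bits. Each variable in $b\cup(J\setminus K)$ equals the sum modulo 2 of the variables in $a\cup(J\cap K)$.

For $\mathcal W\subseteq\mathcal B(S)$, let $D(\mathcal W)$ be the union of the pairs of its statements, and let $\mathcal W_{ab}$ be the set of its statements with pair $ab$. Let $F_{ab}(\mathcal W)$ be the set of variables that belong to some, but not all, conditioning sets in $\mathcal W_{ab}$. Then
$$|\mathcal W_{ab}|\le 2^{|F_{ab}(\mathcal W)|}. \tag{2}$$

**Lemma 3.4.** *The measure $P_{e,J}$ violates $e=I(a,b|K)$. If it violates every statement in a set $\mathcal W\subseteq\mathcal B(S)$, then $D(\mathcal W)\setminus ab\subseteq J$ and $F_{ab}(\mathcal W)\cap J=\emptyset$.*

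*Proof.* A variable outside $abJ$ is independent of all the other variables jointly. It therefore cannot belong to the pair of a violated statement, which gives the first inclusion.

Now consider a statement $I(a,b|K')$. If $K'$ meets $J\setminus K$, then $b$ is a function of $K'$, and the statement holds. If $K'$ avoids $J\setminus K$ and omits a variable of $J\cap K$, then $b$ is independent of $K'a$, and the statement again holds. In the remaining case $K'\cap J=K\cap J$. Given $K'$, the variable $a$ is then a fair bit and $a+b$ is constant modulo 2, so the statement is violated.

Hence $e$ is violated, and the conditioning sets of all violated statements with pair $ab$ agree on $J$. □

Let each variable of $S\setminus ab$ belong to $J$ independently with probability $p$. For $e=I(a,b|K)\in\mathcal W$, let $\pi(e,\mathcal W)$ be the probability that $P_{e,J}$ violates every statement in $\mathcal W$. By the lemma,
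$$\pi(e,\mathcal W)\le p^{|D(\mathcal W)|-2}\,(1-p)^{|F_{ab}(\mathcal W)|}. \tag{3}$$

**Theorem 3.5.** *Let $\mathcal R\subseteq\mathcal B(S)$. Every sound validator for $\mathcal R$ has size at least $\frac23|\mathcal R|$. In particular,*
$$\tfrac23|\mathcal R|\le\operatorname{xc}(\mathcal R)\le|\mathcal R| .$$
*Every weakly sound validator for $\mathcal R$ has size at least $\frac1{18}|\mathcal R|$.*

*Proof.* Consider a validator of size $r$. For each $e\in\mathcal R$, fix a solution $(\mathbf x^e,\mathbf y^e)$ of (1) with $\mathbf b=\mathbf w_e$. By linearity, $(\mathcal D,c)$ is accepted with multiplier $k$ whenever
$$k\sum_{e\in\mathcal D}\mathbf x^e-\mathbf x^c\ge0 . \tag{4}$$

*Sound validators.* For $1\le j\le r$, put $\mathcal W^j=\{e\in\mathcal R\mid x^e_j>0\}$. Let $P$ be a binary measure that violates $c\in\mathcal R$, and let $\mathcal D$ consist of the statements in $\mathcal R$ that $P$ satisfies. If every $\mathcal W^j$ containing $c$ met $\mathcal D$, then (4) would hold for large $k$, contrary to soundness. So there is a $j$ such that $c\in\mathcal W^j$ and $P$ violates all of $\mathcal W^j$.

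Apply this to $P=P_{c,J}$ with $p=1/2$. The union bound gives $1\le\sum_{j:\,c\in\mathcal W^j}\pi(c,\mathcal W^j)$. Summing over $c$, we obtain
$$|\mathcal R|\le\sum_{j=1}^r\ \sum_{c\in\mathcal W^j}\pi(c,\mathcal W^j). \tag{5}$$
Fix $j$ with $\mathcal W^j\neq\emptyset$, and let $d=|D(\mathcal W^j)|$. By (2) and (3), the statements with a given pair together contribute at most $2^{2-d}$ to the inner sum. This sum is therefore at most $\binom d2 2^{2-d}$. For $d=2,3,4$ the bound equals $1,\frac32,\frac32$, and it decreases afterwards. Hence $|\mathcal R|\le\frac32r$.

*Weakly sound validators.* For each $j$, list $\mathcal R$ in order of non-increasing $x^e_j$. Let $\mathcal W^j(c)$ be the initial segment of this list that ends with $c$. With $P$ and $\mathcal D$ as before, (4) fails for $k=1$, so $x_j^c>\sum_{e\in\mathcal D}x^e_j$ for some $j$. Every member of $\mathcal D$ then comes after $c$ in list $j$, and $P$ violates all of $\mathcal W^j(c)$. Taking $p=2/3$, the union bound now gives
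$$|\mathcal R|\le\sum_{j=1}^r\ \sum_{c\in\mathcal R}\pi(c,\mathcal W^j(c)).$$

Fix $j$. Give $c$ the label $(s,q)$ if its pair $ab$ is the $s$-th distinct pair to appear in the list and $c$ is the $q$-th statement with this pair. Distinct statements have distinct labels. The set $D(\mathcal W^j(c))$ has at least $d(s)$ elements, where $d(s)$ is the least $d$ with $\binom d2\ge s$. By (2), the set $F_{ab}(\mathcal W^j(c))$ has at least $\lceil\log q\rceil$ elements.

There are $d-1$ values of $s$ with $d(s)=d$, and for $i\ge1$ there are $2^{i-1}$ values of $q$ with $\lceil\log q\rceil=i$. By (3), the inner sum is at most
$$\Big(\sum_{d\ge2}(d-1)(2/3)^{d-2}\Big)\Big(1+\sum_{i\ge1}2^{i-1}3^{-i}\Big)=9\cdot2 .$$
Hence $|\mathcal R|\le18r$. □

The theorem also applies to linear programs for proving information inequalities. The *Shannon cone* consists of the non-decreasing submodular functions that vanish at $\emptyset$. It is described by $n+\binom n2 2^{n-2}$ inequalities (Yeung [9]).

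**Corollary 3.6.** *Let $\Gamma=\{\mathbf{Lz}\mid \mathbf{Bz}\ge0,\ \mathbf{Ez}=0\}$ be a cone of submodular functions that contains the entropy function of every binary measure over $S$. Then $\mathbf B$ has at least $\frac23\binom n2 2^{n-2}$ rows. In particular, the Shannon cone has extension complexity $\Theta(n^22^n)$.*

*Proof.* For $e\in\mathcal B(S)$, define $\mathbf w_e$ by $\mathbf w_e^T\mathbf z=-\langle\mathbf{Lz},e\rangle$. This form is non-negative whenever $\mathbf{Bz}\ge0$ and $\mathbf{Ez}=0$. By Farkas' lemma, $\mathbf w_e$ is a feasible right-hand side of (1) with $\mathbf M=\mathbf B^T$ and $\mathbf N=\mathbf E^T$.

Suppose that this validator accepts $(\mathcal D,c)$ and that a binary measure $P$ satisfies $\mathcal D$. Choose a feasible $\mathbf z$ with $\mathbf{Lz}=H_P$. Taking the inner product of (1) with $\mathbf z$ gives $\langle H_P,c\rangle\ge0$, so $P$ satisfies $c$. The validator is thus sound, and Theorem 3.5 applies. □

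### 3.2 Smaller Linear Programs

Some savings are possible. For distinct $a,b,c\in S$ and $K\subseteq S\setminus abc$, call the following six statements a *block*:
$$\begin{array}{lll} e_1=I(b,c|K),& e_2=I(a,c|K),& e_3=I(a,b|K),\\ e_1'=I(b,c|Ka),& e_2'=I(a,c|Kb),& e_3'=I(a,b|Kc).\end{array}$$
A block generates a cone over a triangular prism, which has six vertices but five facets. This is dual to the known description of the submodular cone on three elements by a bipyramid (Morton et al. [10]).

**Proposition 3.7.** *If $\mathcal R$ contains $m$ pairwise disjoint blocks, then $\operatorname{xc}(\mathcal R)\le|\mathcal R|-m$. Moreover, as $n\to\infty$,*
$$\operatorname{xc}(\mathcal B(S))\le\big(\tfrac56+o(1)\big)\tbinom n2 2^{n-2}.$$

*Proof.* In a block, $\mathbf v_{e_i}-\mathbf v_{e_i'}$ is the indicator vector $\mathbf t$ of $[K,S\setminus abc]$ for each $i$. We claim that the block generates exactly the vectors
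$$x_1\mathbf v_{e_1'}+x_2\mathbf v_{e_2'}+x_3\mathbf v_{e_3'}+x_4\mathbf t\quad\text{with}\quad x_1+x_2+x_3=x_4+x_5,\quad x_1,\dots,x_5\ge0 .$$
Given $\sum_i(\alpha_i\mathbf v_{e_i}+\alpha'_i\mathbf v_{e_i'})$, take $x_i=\alpha_i+\alpha'_i$ for $i\le3$, $x_4=\sum_i\alpha_i$ and $x_5=\sum_i\alpha'_i$. Conversely, take $\alpha_i=x_ix_4/(x_4+x_5)$ and $\alpha'_i=x_i-\alpha_i$; if $x_4+x_5=0$, the vector is zero. Each of the disjoint blocks therefore saves one inequality.

For the second claim we use the following theorem (Pippenger and Spencer [11]). For fixed $k$, a $k$-uniform $\Delta$-regular hypergraph in which any two vertices share at most one edge has a matching that covers a fraction $1-o(1)$ of the vertices, as $\Delta\to\infty$.

Identify $I(a,b|K)$ with the square face $[K,Kab]$ of the $n$-cube. A block consists of the six squares of a three-dimensional face. Each square lies in $n-2$ blocks, and two distinct squares lie in at most one. Hence there are $(\frac16-o(1))|\mathcal B(S)|$ disjoint blocks. □

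### 3.3 Antecedents with a Minimal Matrix

For the matrices of Definition 2.1, a saving is possible only if a block is present. Call a triple $abc$ *free* for $\mathcal C$ if the four sets $S\setminus ab$, $S\setminus ac$, $S\setminus bc$ and $S\setminus abc$ all belong to $\mathcal L(\mathcal C)$. The existence of a free triple can be tested in time polynomial in $n$ and $|\mathcal C|$, without constructing $\mathbf A$.

**Theorem 3.8.** *For a set $\mathcal C$ of CI statements and $\mathcal R=\mathcal R(\mathcal C)$, the following are equivalent.*

*(a) No triple is free for $\mathcal C$.*

*(b) Every sound validator for $\mathcal R$ has size at least $|\mathcal R|$.*

*(c) $\operatorname{xc}(\mathcal R)=|\mathcal R|$.*

*Proof.* Clearly (b) implies (c). If $abc$ is free, then its block with $K=S\setminus abc$ lies in $\mathcal R$. So (c) implies (a) by Proposition 3.7.

Assume (a). Let $G$ be the graph on $S$ whose edges are the pairs $ab$ with $S\setminus ab\in\mathcal L(\mathcal C)$. The pair of every statement in $\mathcal R$ is an edge of $G$. Let $Z_{ab}$ be the set of common neighbors of $a$ and $b$. Then
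$$Z_{ab}\subseteq K\quad\text{for every } I(a,b|K)\in\mathcal R. \tag{6}$$
Indeed, for $c\in Z_{ab}\setminus K$ we would have $S\setminus abc\in[K,S\setminus ab]\subseteq\mathcal L(\mathcal C)$, and $abc$ would be free.

We repeat the first part of the proof of Theorem 3.5, now choosing $J$ uniformly among the subsets of $S\setminus(ab\cup Z_{ab})$. Inequality (5) holds for this distribution too. Fix a non-empty $\mathcal W=\mathcal W^j$, let $d=|D(\mathcal W)|$, and let $ab$ be a pair occurring in $\mathcal W$.

If $Z_{ab}$ meets $D(\mathcal W)$, then the statements with pair $ab$ contribute nothing, by Lemma 3.4. Otherwise, $Z_{ab}$ avoids both $D(\mathcal W)$ and, by (6), $F_{ab}(\mathcal W)$. In this case (3) remains valid with $p=1/2$, and these statements contribute at most $2^{2-d}$.

The pairs that contribute form a triangle-free graph on $D(\mathcal W)$. By Mantel's theorem there are at most $\lfloor d^2/4\rfloor\le2^{d-2}$ of them. Each inner sum in (5) is thus at most 1, which proves (b). □

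**Example 3.9.** Let $S$ be the disjoint union of non-empty sets $A$ and $B$, and let $\mathcal C=\{I(A,B|\emptyset)\}$. The graph $G$ is complete bipartite, so no triple is free. The matrix has fewer than $2^n$ rows, but its extension complexity equals its number of columns, $|A||B|2^{n-2}$. Similarly, the matrix of Example 4.10 in [1] involves only two pairs, so its eight columns are optimal.

## 4 Sparsest Non-Negative Representations

In this section $\mathbf A$ is the full matrix and $n\ge11$. The column of $I(a,b|K)$ has $2^{n-2-|K|}$ ones, so $\mathbf A$ has $\binom n2 3^{n-2}$ ones in total.

**Definition 4.1.** A *representation* is a real matrix with columns indexed by $\mathcal B(S)$ that has the same row space as $\mathbf A$.

Equivalently, its columns satisfy the same linear relations as those of $\mathbf A$. By Section 2, the row space consists of the vectors $(\langle f,e\rangle)_{e\in\mathcal B(S)}$. It can therefore be identified with the space of set functions modulo modular functions, and non-negative rows correspond to supermodular functions.

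Let $\nu(f)$ be the number of $e\in\mathcal B(S)$ with $\langle f,e\rangle\ne0$. The *depth* of $U\subseteq S$ is $\delta(U)=\min(|U|,n-|U|)$. Put
$$h=\lfloor n/2\rfloor,\qquad \omega_m=\binom{n-m}2 2^m\quad(0\le m\le h).$$
Since $n-h\ge6$, we have $\omega_0<\dots<\omega_h<2^{n-2}$.

### 4.1 Functions with Few Dependences

We use the edge-isoperimetric inequality for the cube (Harper [12], Hart [13]): a set of $z\ge1$ vertices of the $d$-cube is joined to its complement by at least $z(d-\log z)$ edges. Write $\partial_af(U)=f(Ua)-f(U)$ for $U\subseteq S\setminus a$.

**Lemma 4.2.** *Let $0\le m\le h$. Every function $f:2^S\to\mathbb R$ with $\nu(f)<\omega_m$ differs from some modular function on fewer than $2^m$ sets.*

*Proof.* We begin with an observation. Suppose that a function on the $d$-cube changes its value along $E<2^{d-1}$ edges. Then it is constant outside a set of $z$ vertices, where $z\le E$ and $z<2^{d-2}$.

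To see this, note that a level set with at most $2^{d-1}$ vertices has at least as many boundary edges as vertices. If all level sets were this small, we would have $2E\ge2^d$. So the complement of some level set has size $z<2^{d-1}$. If $z>0$, then $E\ge z(d-\log z)\ge z$. By concavity, $z(d-\log z)\ge2^{d-1}$ for $2^{d-2}\le z\le2^{d-1}$. Hence $z<2^{d-2}$.

Let $\nu_a$ count the statements $e$ with $\langle f,e\rangle\neq0$ whose pair contains $a$, so that $\sum_a\nu_a=2\nu(f)$. The function $\partial_af$ changes its value along exactly $\nu_a<2^{n-2}$ edges of the $(n-1)$-cube. By the observation, it equals a constant $\gamma_a$ at all but at most $\nu_a$ points.

Subtract the modular function $\sum_{a\in U}\gamma_a$ from $f$. Now $\partial_af$ is non-zero at $u_a\le\nu_a$ points, so $f$ changes its value along $\sum_au_a\le2\nu(f)<2^{n-1}$ edges. By the observation again, after subtracting a constant, $f$ is non-zero on $z<2^{n-2}$ sets.

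Suppose that $z\ge2^m$. The edges in direction $a$ are pairwise disjoint, so $u_a\le z$. Apply the isoperimetric inequality first to the support of each $\partial_af$, and then to the support of $f$:
$$2\nu(f)=\sum_a\nu_a\ \ge\ (n-1-\log z)\sum_au_a\ \ge\ z(n-\log z)(n-1-\log z).$$
With $x=n-\log z\in[2,n-m]$, this reads $\nu(f)\ge x(x-1)2^{n-x-1}$. The right-hand side is log-concave in $x$, so it is smallest at an endpoint of the interval. Hence $\nu(f)\ge\min(2^{n-2},\omega_m)=\omega_m$, a contradiction. □

**Lemma 4.3.** *If $f$ is supermodular and $f(U)\ne0$, then $f$ is non-zero on at least $2^{\delta(U)}$ sets.*

*Proof.* Suppose first that $f\ge0$. If $f(X)=f(Y)=0$ for some $X\subseteq U\subseteq Y$, then supermodularity gives $f(U)+f(X\cup(Y\setminus U))\le0$, which is impossible. So $f$ is non-zero on all subsets of $U$ or on all supersets of $U$.

Now suppose that $f$ takes a negative value. We will show that it is non-zero on at least $2^h$ sets.

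We claim that a supermodular function $\psi$ on any cube, with $\psi(\emptyset)<0$, is non-zero on at least half of the vertices. This is trivial in dimension zero. Otherwise, choose a coordinate $a$. If $\psi(a)<0$, apply induction to the two facets in direction $a$. If $\psi(a)\ge0$, then $\partial_a\psi\ge\psi(a)-\psi(\emptyset)>0$ everywhere, so every edge in direction $a$ has a non-zero endpoint. This proves the claim.

Let $f(V)<0$. The claim applies to $X\mapsto f(V\cup X)$ on the subsets of $S\setminus V$, and to $X\mapsto f(V\setminus X)$ on the subsets of $V$. If $|V|\ne n/2$, one of these cubes has dimension at least $h+1$, and we are done.

It remains to consider the case in which $n=2h$ and $f$ is negative only on sets of size $h$. For every $a\notin V$ we then have $f(Va)\ge0$, and so $\partial_af>0$ on $[V,S\setminus a]$. Thus $f$ is positive on all supersets of $V$ of size at least $h+2$. In the same way, it is positive on all subsets of $V$ of size at most $h-2$. These are $2(2^h-h-1)\ge2^h$ sets. □

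**Proposition 4.4.** *Let $n\ge11$ and $0\le m\le h$. A supermodular function $f$ with $\nu(f)<\omega_m$ agrees with a modular function on all sets of depth at least $m$.*

*Proof.* Take the modular function $g$ from Lemma 4.2, and apply Lemma 4.3 to the supermodular function $f-g$. □

**Corollary 4.5.** *Let $n\ge11$ and $m=\min(|K|,n-2-|K|)$. A probability measure that violates $e=I(a,b|K)$ violates at least $\binom{n-m}2 2^m$ elementary statements. For every $e$, some binary measure attains this bound.*

*Proof.* The sets $K$, $Ka$, $Kb$ and $Kab$ have depth at least $m$, so the bound follows from Proposition 4.4 with $f=-H_P$.

If $m=|K|$, let all variables outside $K$ be copies of one fair bit. If $m=n-2-|K|$, let $Kab$ be uniformly distributed over the assignments of even parity. In both cases, let the other $m$ variables be constant. Exactly $\binom{n-m}2 2^m$ elementary statements are violated, and $e$ is among them. □

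### 4.2 An Optimal Matrix

The rows of $\mathbf A$ come from the indicator functions of the intervals $[\emptyset,U]$. The indicator functions of the intervals $[U,S]$ are also well known to be supermodular [6]. An optimal matrix uses the first kind in the lower half of the lattice and the second kind in the upper half.

**Theorem 4.6.** *For $n\ge11$, the minimum number of non-zero entries in a non-negative representation is*
$$\sigma(n)=\sum_{U\subseteq S}\omega_{\delta(U)}-n\,\omega_h-\omega_{\lceil n/2\rceil-1}=\Theta\big(n^{3/2}2^{3n/2}\big).$$
*It is attained by a 0-1 matrix with $2^n-n-1$ rows.*

*Proof. Construction.* Let $\beta_U$ be the indicator function of $[\emptyset,U]$ if $|U|\le h$, and of $[U,S]$ if $|U|>h$. By triangularity, the first group is a basis of the functions supported on sets of size at most $h$. The second group is a basis of the functions supported on the remaining sets. For $|U|\in\{h,h+1\}$, the coefficient of $\beta_U$ in the expansion of a function $f$ is $f(U)$.

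Let $e=I(a,b|K)$. In the first group, $\langle\beta_U,e\rangle=1$ if $K\subseteq U\subseteq S\setminus ab$. In the second group, $\langle\beta_U,e\rangle=1$ if $ab\subseteq U\subseteq Kab$. In all other cases the value is 0. Thus $\beta_U$ gives a 0-1 row with $\omega_{\delta(U)}$ ones.

Choose $n$ sets of size $h$ with linearly independent indicator vectors, which is possible because $0<h<n$. Choose also one set of size $h+1$. These $n+1$ points of the cube are affinely independent, so a modular function can take any prescribed values on them. Modulo modular functions, every $f$ is therefore a combination of the other $2^n-n-1$ functions $\beta_U$. Their rows form a representation with $\sigma(n)$ ones.

*Lower bound.* Let $\mathcal F_m$ be the space of functions that agree with a modular function on all sets of depth at least $m$. Its codimension in the space of all set functions is
$$\rho_m=|\{U\mid\delta(U)\ge m\}|-\lambda_m,$$
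where $\lambda_m$ is the dimension of the space of restrictions of modular functions to these sets. We always have $\lambda_m\le n+1$. If $n$ is even, then $\lambda_h\le n$, because the modular function $|U|-h$ vanishes on the sets of depth $h$.

The rows of a representation span all set functions modulo the modular ones, and $\mathcal F_m$ contains the modular ones. So at least $\rho_m$ rows lie outside $\mathcal F_m$. If the representation is non-negative, each of these rows has at least $\omega_m$ non-zero entries by Proposition 4.4. With $\omega_{-1}=0$, the total number of non-zero entries is therefore at least
$$\sum_{m=0}^h\rho_m(\omega_m-\omega_{m-1})=\sum_{U\subseteq S}\omega_{\delta(U)}-\sum_{m=0}^h\lambda_m(\omega_m-\omega_{m-1}).$$
The last sum is at most $(n+1)\omega_h$ for odd $n$, and at most $n\omega_h+\omega_{h-1}$ for even $n$. This gives the lower bound $\sigma(n)$.

*Order of growth.* We have $\binom nm\omega_m=\binom n2\binom{n-2}m2^m$. For $m\le h$, consecutive terms grow by a factor of at least $8/5$. The subtracted terms in $\sigma(n)$ are negligible, so $\sigma(n)=\Theta\big(n^2\binom{n-2}h2^h\big)=\Theta(n^{3/2}2^{3n/2})$. □

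**Remark 4.7.** The theorem needs both non-negativity and the fixed set of columns. The matrix $\mathbf U$ of elementary imsets [6] is a signed representation with four non-zero entries in each column. Its signs can be removed at the price of $2^n$ further columns.

Write $\mathbf U=\mathbf U^+-\mathbf U^-$ for its positive and negative parts. Every solution of $\mathbf{Ux}=\mathbf u$ has coordinate sum $s=\sum_X\binom{|X|}2\mathbf u(X)$. Hence $\mathbf{Ux}=\mathbf u$, $\mathbf x\ge0$ is feasible exactly when
$$\mathbf U^+\mathbf x+\mathbf x'=s\mathbf 1+\mathbf u,\qquad \mathbf U^-\mathbf x+\mathbf x'=s\mathbf 1,\qquad \mathbf x,\mathbf x'\ge0$$
is feasible. This program has a 0-1 matrix with $O(n^22^n)$ ones, and by Theorem 3.5 this order is optimal.

## 5 Comparison with Earlier Work

Figure 1 evaluates our formulas for the full matrix at three of the sizes considered in [1]. The third numerical column is the lower bound of Theorem 3.5 on the size of a sound validator.

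| $n$ | rows of **A** | columns of **A** | lower bound on size | ones in **A** | $\sigma(n)$ |
|---|---|---|---|---|---|
| 11 | 2,036 | 28,160 | 18,774 | 1,082,565 | 751,370 |
| 13 | 8,178 | 159,744 | 106,496 | 13,817,466 | 7,967,604 |
| 15 | 32,752 | 860,160 | 573,440 | 167,403,915 | 80,734,486 |

Figure 1: The full matrix and the limits on improving it.

Earlier minimality results exclude the deletion of generators or inequalities. This is the case for elementary imsets (Kashimura et al. [7]), for the elemental information inequalities (Yeung [9]), and for their versions under functional dependencies (Thakor et al. [14]). These results do not allow auxiliary variables, and Proposition 3.7 shows that the distinction matters. When auxiliary variables are allowed, the dimension gives the lower bound $2^n-n-1$ for the full cone. Theorem 3.5 improves this by a factor of order $n^2$.

The first part of the proof of Theorem 3.5 is a weighted form of the rectangle covering bound (Yannakakis [15]; see also [8]). Aprile et al. [16] used weights of this kind to exceed the dimension bound by a logarithmic factor for stable set polytopes of bipartite graphs. On the variables $abJ$, the measures $P_{e,J}$ represent the connected matroids with the fewest bases (Dinolt [17]). What is new here is the choice of a distribution on these measures that loses only a factor $3/2$ for every set of statements, and its use for validators without multipliers.

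## 6 Conclusion

For every set of antecedents, the number of columns of Niepert's matrix is within a factor $3/2$ of the size of the smallest equivalent linear program. It is exactly optimal if and only if no triple is free. The full matrix can be made sparser by an exponential factor while keeping its row space and its 0-1 entries, and for $n\ge11$ our construction is a sparsest non-negative one. We have not determined the leading constant of $\operatorname{xc}(\mathcal B(S))$: the gap between $2/3$ and $5/6$ remains open.
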